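\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Model-free State Estimation at an Almost Parametric Rate for Nonlinear Systems with $\chi^2$-Bounded Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study system identification and model-free state estimation for partially observed nonlinear systems on a general state space. The transition laws are assumed to lie within a bounded $\chi^2$-divergence of each other, and the input set is finite. The output is either a bounded function of the state plus Gaussian noise of known covariance, or finite-valued with probabilities bounded away from zero. No smoothness, rank or observability condition is imposed. For every $\eta>0$ and all large $T$, we give an instrumental variable algorithm which learns from one trajectory of length $T$ with uniformly random inputs, using $T^{\eta}$ operations per sample. With high probability, its steady-state predictions are within mean-square error $T^{-1+\eta}$ of the Bayes filter under every feedback law. For binary outputs, we show that $T^{\eta}$ cannot be replaced by a power of $\log T$, and that the rate fails under Doeblin's condition alone. As an application, $\epsilon^{-2-o(1)}$ samples suffice for $\epsilon$-optimal discounted control from the stationary law.
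\end{abstract}

\section{Introduction}

In a linear system, a few correlations of the data determine a predictor of infinite memory. Fu \cite{Fu} uses this fact for {\em model-free state estimation} in ARMAX systems. The parameters are found by instrumental variables and a value iteration on finitely many autocorrelations. The state is then estimated in the observable-canonical realisation, where it is asymptotically a function of the past data. That paper ends by asking how the idea extends to more general systems, including nonlinear ones.

The question behind the present paper is {\em whether the optimal filter of an unknown nonlinear system can be learnt almost as fast as a Kalman filter}. For linear systems, the average excess prediction error after $T$ samples is $1/T$ up to logarithmic factors \cite{Tsiamis}. For nonlinear systems, recurrent networks can approximate the filter \cite{Bishop}, and an approximate filter is enough for control \cite{AIS}. General learning guarantees, however, come from treating the last $n$ samples as the state \cite{KY,KY2,Sharan}. Filter stability makes the bias decay like $e^{-cn}$, while the data needed to learn a function of $n$ samples grow exponentially in $n$. The result is a rate $T^{-c'}$ whose exponent is small when the filter forgets slowly. Hu and Wager \cite{HW} proved that such a loss is unavoidable for off-policy evaluation when only mixing in total variation is assumed.

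Faster rates are known under more structure. Spectral methods \cite{HKZ} need finite rank and lower bounds on singular values, and truncating the rank can make them fail \cite{Kulesza}. The reinforcement learning results \cite{Liu,GMR} assume finitely many states and quantitative observability. Han, Jiang and Wu \cite{HJW} obtain the rate $(\log T)/T$ without observability, but for a fixed finite number of states, and the degree of their polynomial running time grows with that number.

The systems studied here have transition laws within a bounded $\chi^2$-divergence of each other. They include
\begin{align}
x_{k+1}=f(x_k,u_k)+\mathbf{w}_k,\qquad y_k=h(x_k)+\mathbf{v}_k, \label{eq:model}
\end{align}
with finitely many inputs, non-degenerate Gaussian noises (the covariance of $\mathbf v_k$ being known), and {\em arbitrary bounded measurable} $f$ and $h$. We show that such systems are automatically almost observable and almost reachable. Up to an error $T^{-2}$, correlations over $o(\log T)$ steps determine the behaviour over any fixed multiple of $\log T$ steps, with condition number $T^{o(1)}$. To our knowledge, neither this property nor the resulting learning rate was known.

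Our contributions, under Assumptions~\ref{ass:1} and~\ref{ass:2} below, are the following:
\begin{itemize}
\item A proof that short records determine long ones, which gives an approximate realisation of dimension $T^{o(1)}$ in observable coordinates (Theorem~\ref{thm:1} and Proposition~\ref{prop:1});
\item An on-line algorithm, trained with uniformly random inputs, whose state estimate has mean-square error $T^{-1+\eta}$ and whose cost per sample is $T^\eta$, for any $\eta>0$ (Theorems~\ref{thm:2} and~\ref{thm:3});
\item Lower bounds for binary outputs, which rule out a polylogarithmic loss and show that Doeblin's condition cannot replace Assumption~\ref{ass:1} (Theorem~\ref{thm:4});
\item Model-free discounted control with sample complexity $\epsilon^{-2-o(1)}$ (Theorem~\ref{thm:5}).
\end{itemize}
The results are asymptotic, and the sample sizes required by the proofs are very large. Unbounded drifts, and hence the ARMAX models themselves, are not covered.

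\section{Problem Statements}

\subsection{System Model}
The state $x_k$, $k\ge0$, lies in a standard Borel space, and the input $u_k$ lies in a finite set $U$. At time $k$, the output $y_k$ is drawn given $x_k$. A {\em policy} then chooses $u_k$ from $y_{\le k}$, $u_{<k}$ and independent randomness. Finally, $x_{k+1}$ is drawn from a transition law $P(\cdot|x_k,z_k)$, where $z_k=(y_k,u_k)$.

\begin{ass}\label{ass:1}
Any two transition laws $P,P'$ satisfy $P\ll P'$ and $\int (dP/dP')^2dP'\le\chi$.
\end{ass}

\begin{ass}\label{ass:2}
For some $H>0$, one of the following holds.
\begin{itemize}
\item[(G)] $y_k=h(x_k)+\mathbf v_k\in\mathbb{R}^q$, where $|h|\le H$ and $\mathbf v_k$ is standard Gaussian white noise. The transition law does not depend on $y_k$.
\item[(F)] $y_k$ takes $q$ values, and $e^{-H}\le q\Pr(y_k=y|x_k)\le e^H$ for each value $y$.
\end{itemize}
\end{ass}

\begin{ex}
If $\mathbf w_k\sim\mathcal N(0,Q)$ and $|Q^{-1/2}f|\le B$ in (\ref{eq:model}), then Assumption~\ref{ass:1} holds with $\chi=e^{4B^2}$ in every state dimension. It also holds, with $\chi=\sigma_+/\sigma_-$, under the standard strong mixing condition \cite{Cappe} that the transition densities lie between $\sigma_->0$ and $\sigma_+$.
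\end{ex}

The learner knows only the input and output sets, $\chi$ and $H$. The letter $C$ denotes constants depending only on $\chi,H,q,|U|$. The sample size is $T$, and $L=\log T$. The letter $K$ denotes quantities of size $T^{o(1)}$. All $o(\cdot)$ terms are uniform over systems and data, but may depend on $\chi,H,q,|U|$ and on parameters that have been fixed. Both $C$ and $K$ may change from line to line.

Let $\cP$ be the set of mixtures of transition laws. By joint convexity, the bound in Assumption~\ref{ass:1} holds for any $\pi,\pi'\in\cP$. The Cauchy--Schwarz and Jensen inequalities then give
\begin{align}
\int\min(\pi,\pi')\ge\frac12\Big(\int\sqrt{\pi\pi'}\Big)^2\ge\frac1{2\chi}. \label{eq:overlap}
\end{align}
Hence, under independent uniform inputs, the state has a unique stationary law $\mu\in\cP$. We identify laws with their densities with respect to $\mu$ and work in $L^2(\mu)$. In particular, $\|\pi\|\le\sqrt\chi$ for $\pi\in\cP$.

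Let $\nu$ be the standard Gaussian law in case (G) and the uniform law in case (F). Let $g_y(x)$ be the density of the output with respect to $\nu$, so that $g_y=\exp(y^Th-|h|^2/2)$ in case (G). Then $|\log g_y|\le\rho(y)$, where $\rho(y)=H|y|+H^2/2$ in case (G) and $\rho(y)=H$ in case (F). In case (F) we use the convention $|y|=0$.

A {\em record} is a sequence $w=z_1\ldots z_n$, possibly empty. We write $|w|=n$, stack its outputs in a vector $y$, and put
\begin{align*}
\cE(w)=n+|y|^2,\qquad \rho(w)=\sum_{i=1}^n\rho(y_i),\qquad \omega(w)=\log\chi+\sum_{i=1}^n2^{1-i}\rho(y_i).
\end{align*}
Note that $\omega(w)\le C(1+|y|)$. Define the observable operators \cite{Jaeger}
\begin{align*}
(A_z\phi)(x)=g_y(x)\int\phi\,dP(\cdot|x,z),\qquad A_w=A_{z_1}\cdots A_{z_n}.
\end{align*}
The function $\beta_w=A_w1$ is the likelihood of the outputs given the inputs and the first state, and $e^{-\rho(w)}\le\beta_w\le e^{\rho(w)}$. If the first state has law $\mu$, the likelihood is $\ell(w)=\ip{1}{A_w1}$, and the conditional law of the next state is $\pi_w=A_w^*1/\ell(w)\in\cP$.

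\begin{lem}\label{lem:1}
For all records $w$ and $v$,
\begin{align}
\sup\beta_w&\le\chi^{-1}e^{2\omega(w)}\inf\beta_w, \label{eq:osc}\\
\ell(w)\ell(v)&\le e^{\omega(v)}\ell(wv). \label{eq:mult}
\end{align}
If $w$ is non-empty, the Hilbert--Schmidt norm of $A_w$ satisfies
\begin{align}
\ell(w)\le\|A_w\|_{\HS}\le e^{2\omega(w)}\ell(w). \label{eq:hs}
\end{align}
\end{lem}

The proof is in Appendix A.

\subsection{Moments}
Let $\{\psi_\alpha\}$ be an orthonormal basis of $L^2(\nu)$. In case (G) we take the normalised Hermite polynomials with their usual degrees. In case (F) we take any basis and assign degree zero to all its elements.

An {\em index} is a sequence $a=(\alpha_1,u_1)\ldots(\alpha_n,u_n)$. Its length is $|a|=n$, and $\deg a$ is the sum of the degrees. Write $a\sim w$ if $a$ and $w$ have the same length and the same inputs. For given inputs, there are at most $2^{qn+D}$ indices of degree at most $D$. Put $\psi_a(y)=\prod_i\psi_{\alpha_i}(y_i)$ and
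\begin{align*}
A_a=\int\psi_a(y)A_w\,\nu^{n}(dy),\qquad M(a)=\ip{1}{A_a1},
\end{align*}
where $w$ has outputs $y$ and the inputs of $a$. Then $A_{aa'}=A_aA_{a'}$. By the Cauchy--Schwarz inequality, $\|A_a\|$ and $\sup|A_a1|$ are at most $C^{|a|}$. The moments $M(a)$ take the place of the autocorrelations of a linear system.

\begin{lem}\label{lem:2}
Let $\|\pi\|,\|\phi\|\le1$, $0<s\le1/2$ and $|w|=n$. In case (G), the outputs $y$ of $w$ may be complex. Then $\ip{\pi}{A_w\phi}=\sum_{a\sim w}\ip{\pi}{A_a\phi}\psi_a(y)$, and
\begin{align}
\sum_{a\sim w,\ \deg a\le D}|\psi_a(y)|&\le C^ns^{-D}e^{s|y|^2}, \label{eq:head}\\
\sum_{a\sim w,\ \deg a>D}|\ip{\pi}{A_a\phi}\psi_a(y)|&\le C^n\Big(\frac{enH^2}{sD}\Big)^{D/2}e^{s|y|^2}\quad\text{if } D> nH^2/s. \label{eq:tail}
\end{align}
\end{lem}

The proof is in Appendix B.

\subsection{Formulation of Model-free State Estimation}
The coordinates of $x_k$ cannot be recovered from data. As in \cite{Fu}, we therefore choose a state that is a function of the past data. Let $\cI$ be the set of indices, including the empty index $\emptyset$, with
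\begin{align*}
|a|\le n_0=\big\lceil L/\sqrt{\log L}\,\big\rceil,\qquad \deg a\le D_0=\big\lceil L/\sqrt{\log\log L}\,\big\rceil .
\end{align*}
These choices give $|\cI|=T^{o(1)}$ and
\begin{align}
n_0+D_0=o(L),\qquad \frac{n_0\log n_0}{L}\to\infty,\qquad \frac{D_0\log(D_0/n_0)}{L}\to\infty. \label{eq:scales}
\end{align}
Define the observability and reachability operators by
\begin{align*}
O\pi=(\ip{\pi}{A_a1})_{a\in\cI},\qquad Rd=\sum_{a\in\cI}d_aA_a^*1 .
\end{align*}
We have $\|O\|,\|R\|\le K$ and $|O\pi|\le K\|\pi\|_{L^1}$.

Let $\pi_k$ be the Bayes filter, i.e., the law of $x_k$ given $z_{<k}$. The state to be estimated is
\begin{align*}
x_k^\star=O\pi_k .
\end{align*}
It lists conditional moments of the next $n_0$ outputs, so it is a predictive state in the sense of \cite{PSR}. In case (G), $q$ of its coordinates form the optimal predictor $y_k^\star=\E[y_k|z_{<k}]$. The problem is to learn an estimator of $x_k^\star$ from one trajectory $z_1,\ldots,z_T$.

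\section{System Identification}

We first show that short moments control long records. We then derive a realisation and identify it from data.

\subsection{Short Records Determine Long Ones}
We need a substitute for the Cayley--Hamilton theorem. The Krylov estimate in the next proof is the one behind the superlinear convergence of GMRES \cite{Moret}.

\begin{lem}\label{lem:3}
Let $\cA$ be an operator on a Hilbert space with $\|\cA\|_{\HS}\le1$. Let $e_j=\ip{\Pi}{\cA^j\Phi}$, where $\|\Pi\|,\|\Phi\|\le1$ and the inner product is linear in its second argument. Then, for all $J\ge1$ and $j\ge0$,
\begin{align*}
|e_j|\le2^{j+2J+1}\Big(\max_{i<J}|e_i|+J^{-J/2}\Big).
\end{align*}
\end{lem}

\begin{IEEEproof}
Suppose first that $\Phi,\cA\Phi,\ldots,\cA^J\Phi$ are independent, and orthonormalise them to $\zeta_0,\ldots,\zeta_J$. Put $h_i=\ip{\zeta_i}{\cA\zeta_{i-1}}$. Let $B$ be the compression of $\cA$ to the span of $\zeta_0,\ldots,\zeta_{J-1}$, and let $p$ be its characteristic polynomial. We have $\cA^i\zeta_0=B^i\zeta_0$ for $i<J$, and $\cA^J\zeta_0=B^J\zeta_0+h_1\cdots h_J\zeta_J$. Thus $p(\cA)\zeta_0=h_1\cdots h_J\zeta_J$. Since $\sum|h_i|^2\le1$, the arithmetic--geometric mean inequality gives
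\begin{align*}
\|p(\cA)\Phi\|\le J^{-J/2}.
\end{align*}
If the vectors are dependent, their span is invariant. We then take the characteristic polynomial of the restriction, multiplied by a power of the variable, and get $p(\cA)\Phi=0$. In both cases, $p$ is monic of degree $J$ with all roots in the closed unit disc.

Let $G(\zeta)=\sum e_j\zeta^j$ and $\tilde p(\zeta)=\zeta^Jp(1/\zeta)$. The coefficients of $\tilde pG$ of order less than $J$ are bounded by $2^J\max_{i<J}|e_i|$. The coefficient of order $J+i$ is $\ip{\Pi}{\cA^ip(\cA)\Phi}$, which is bounded by $J^{-J/2}$. On the circle $|\zeta|=1/2$ we have $|\tilde p|\ge2^{-J}$. Cauchy's estimate for $G$ on this circle gives the result.
\end{IEEEproof}

Lemma~\ref{lem:3} concerns powers of one operator, whereas $A_w$ is a product of non-commuting operators. We bridge this gap by averaging tensor powers, a device used for joint spectral radii in \cite{BN} and for distances between automata in \cite{CMR}. To obtain an error relative to $\ell(w)$, we normalise the operators over long blocks before averaging.

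\begin{thm}\label{thm:1}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $\eta>0$. There is $T_0$, depending only on $\eta,\chi,H,q,|U|$, such that for all $T\ge T_0$, all real $\pi,\phi$ in the unit ball of $L^2(\mu)$ and all records $w$,
\begin{align}
|\ip{\pi}{A_w\phi}|\le\ell(w)\,e^{\eta(L+\cE(w))}\Big(\max_{a\in\cI}|\ip{\pi}{A_a\phi}|+T^{-2}\Big). \label{eq:key}
\end{align}
\end{thm}

\begin{IEEEproof}
Denote the last bracket by $\delta$. Fix $\tau\in(0,1)$ and an integer $b\ge1$, both to be chosen at the end. The empty record is trivial, so let $|w|=n=jb+b'$ with $1\le b'\le b$.

{\em Step 1: Reduction to one operator.} In case (G) we allow complex outputs. The kernel of $A_v$ is then bounded in modulus by that of $A_{\mathrm{Re}\,v}$, where $\mathrm{Re}$ acts on the outputs. In case (F), put $\mathrm{Re}\,v=v$. Define
\begin{align*}
\kappa(v)=\|A_{\mathrm{Re}\,v}\|_{\HS},\qquad \tilde A_v=A_v/\kappa(v),
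\end{align*}
so that $\|\tilde A_v\|_{\HS}\le1$. Let $\mathsf m_i$ be the law of a record of length $i$ with independent entries and uniform inputs. Its outputs are uniform in case (F), and have density proportional to $e^{-|y|^2}$ on $\mathbb C^{qi}$ in case (G). Put
\begin{align*}
\cA_i=\int\big(\tilde A_v\otimes\overline{\tilde A_v}\big)^{\otimes b}\,\mathsf m_i(dv),
\end{align*}
where the bar conjugates the kernel. The Hilbert--Schmidt norm is multiplicative under tensor products, so $\|\cA_i\|_{\HS}\le1$.

Cut a record $w'$ of length $ib+b'$ into $i$ blocks of length $b$ and a last block of length $b'$. Let $\bar\kappa(w')$ be the product of $\kappa$ over these blocks. Then
\begin{align}
e_i:=\ip{\pi^{\otimes2b}}{\cA_b^i\cA_{b'}\phi^{\otimes2b}}
=\int\left|\frac{\ip{\pi}{A_{w'}\phi}}{\bar\kappa(w')}\right|^{2b}\mathsf m_{ib+b'}(dw'). \label{eq:energy}
\end{align}

{\em Step 2: Bounding the averages.} Let $J=\lfloor n_0/b\rfloor$. For $i<J$, the records in (\ref{eq:energy}) have length at most $n_0$. Lemma~\ref{lem:2} with $s=1/(8b)$ and $D=D_0$, together with (\ref{eq:scales}), gives
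\begin{align*}
|\ip{\pi}{A_{w'}\phi}|\le K\delta\,e^{|y'|^2/(8b)},
\end{align*}
where $y'$ denotes the outputs of $w'$. Also, $\bar\kappa(w')\ge e^{-\rho(\mathrm{Re}\,w')}$ by (\ref{eq:hs}). The integral of $\exp(|y'|^2/4+2b\rho(\mathrm{Re}\,w'))$ is a product of at most $n_0$ equal finite factors, so it is at most $K$. Hence $e_i\le K\delta^{2b}$ for $i<J$.

By (\ref{eq:scales}), $J^{-J/2}\le T^{-4b}\le\delta^{2b}$ for large $T$. Lemma~\ref{lem:3} now yields
\begin{align}
e_j\le2^jK\delta^{2b}, \label{eq:ej}
\end{align}
with $K$ independent of $j$.

{\em Step 3: From the average to one record.} In case (G), $\ip{\pi}{A_{w'}\phi}$ is an entire function of $y'$. The $2b$-th power of its modulus at $y$ is therefore at most its mean over the polydisc of radius $\tau$ centred at $y$. On this polydisc, $|y'|^2\le2|y|^2+2qn$ and $\bar\kappa(w')\le e^{\tau H\sqrt q\,n}\bar\kappa(w)$. The inputs of $w$ have probability $|U|^{-n}$. Thus
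\begin{align}
|\ip{\pi}{A_w\phi}|\le\bar\kappa(w)\,e^{C\tau n}\big(e^{C_\tau\cE(w)}e_j\big)^{1/(2b)}, \label{eq:point}
\end{align}
where $C_\tau$ may depend on $\tau$ but not on $b$. In case (F), (\ref{eq:point}) holds because $w$ has mass $(q|U|)^{-n}$.

Let $v_0,\ldots,v_j$ be the blocks of $w$, with outputs $y^{(0)},\ldots,y^{(j)}$. By (\ref{eq:mult}) and (\ref{eq:hs}),
\begin{align*}
\log\frac{\bar\kappa(w)}{\ell(w)}\le3\sum_{i=0}^j\omega(v_i)\le C\sum_{i=0}^j(1+|y^{(i)}|)\le\tau|y|^2+C_\tau\Big(\frac nb+1\Big).
\end{align*}
Combining this with (\ref{eq:ej}) and (\ref{eq:point}) gives
\begin{align*}
|\ip{\pi}{A_w\phi}|\le K\delta\,\ell(w)\exp\{(C\tau+C_\tau/b)\cE(w)\}.
\end{align*}
Choose $\tau$, and then $b$, so that $C\tau+C_\tau/b\le\eta$. Since $K\le e^{\eta L}$ for large $T$, (\ref{eq:key}) follows.
\end{IEEEproof}

\subsection{State-Space Realisation in Observable Coordinates}
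Put $\xi_w=OA_w^*1=\ell(w)O\pi_w$. This is the unnormalised state after the record $w$, and its $\emptyset$-coordinate is $\ell(w)$. The next result shows that it evolves linearly up to a small error.

\begin{prop}\label{prop:1}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and fix $\Lambda\ge1$. For every record $w$ with $\cE(w)\le\Lambda L$, there are a matrix $F_w$ and a vector $d_w$ such that
\begin{align}
OA_w^*=F_wO+S_w,\qquad A_w^*1=Rd_w+S_w', \label{eq:real}
\end{align}
where $\|F_w\|,|d_w|\le K\ell(w)$ and $\|S_w\|,\|S_w'\|\le KT^{-2}\ell(w)$.
\end{prop}

\begin{IEEEproof}
Suppose that a linear map $X$ satisfies $|X\pi|\le B(|O\pi|+T^{-2}\|\pi\|)$ for all $\pi$. Then the map $(O\pi,T^{-2}\pi)\mapsto X\pi$ has norm at most $\sqrt2B$. Extending it by zero on the orthogonal complement of its domain gives $X=FO+S$, with $\|F\|\le\sqrt2B$ and $\|S\|\le\sqrt2BT^{-2}$.

For $a\in\cI$, the $a$-coordinate of $OA_w^*\pi$ is $\int\psi_a(y')\ip{\pi}{A_{ww'}1}\nu^{|a|}(dy')$, where $a\sim w'$. Apply Theorem~\ref{thm:1} to $ww'$ with $\phi=1$ and $\eta\le1/8$, and use $\ell(ww')\le\ell(w)e^{\rho(w')}$. The integral of $|\psi_a|e^{\rho(w')+\cE(w')/8}$ is at most $C^{n_0}$ by the Cauchy--Schwarz inequality. As $\eta$ is arbitrary,
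\begin{align*}
|OA_w^*\pi|\le K\ell(w)(|O\pi|+T^{-2}\|\pi\|).
\end{align*}
This gives the first identity. Theorem~\ref{thm:1} with $\pi=1$ gives
\begin{align*}
|\ip{A_w^*1}{\phi}|\le K\ell(w)(|R^*\phi|+T^{-2}\|\phi\|),
\end{align*}
and the second identity follows in the same way with $R^*$ in place of $O$.
\end{IEEEproof}

\subsection{On-line Identification}
Define the Hankel matrices $\Gamma=OR$ and $\Gamma_v=OA_v^*R$. By Lemma~\ref{lem:2}, their entries are
\begin{align}
\Gamma(a,a')=M(a'a),\qquad\Gamma_v(a,a')=\sum_{c\sim v}M(a'ca)\psi_c(y), \label{eq:hankel}
\end{align}
where $a,a'\in\cI$ and $y$ denotes the outputs of $v$. Proposition~\ref{prop:1} gives $\Gamma_v\approx F_v\Gamma$. This is an instrumental variable equation for $F_v$, with functions of the past as instruments. Solving such equations is the basis of spectral learning \cite{HKZ,Hefny}.

Here $\Gamma$ may be arbitrarily ill-conditioned, and each use of a regularised solution may multiply the error by $K$. We therefore advance the state by {\em whole blocks}. The blocks are much longer than $n_0$, but only a small fraction of $\log T$. Their moments can then be estimated accurately, and a bounded number of blocks covers the record.

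Algorithm~\ref{alg:1} has parameters $\Lambda,\eta,\theta$ and an integer $r$, and uses
\begin{align*}
m=\lceil\Lambda L/r\rceil,\qquad D=\lceil\theta L\rceil,\qquad\lambda=T^{-1/2+\eta/2}.
\end{align*}
The moments are estimated by medians of means \cite{NY}.

\begin{algorithm}[ht]
\caption{(On-line Identification by Block Instrumental Variables)}\label{alg:1}
\begin{itemize}
\item \textbf{Initialisation:}
\begin{itemize}
\item Split $\{1,\ldots,T\}$ into $\lceil L^2\rceil$ consecutive segments of equal length, discarding the remainder;
\item Let $\mathcal J$ consist of all indices $a'ca$ with $a,a'\in\cI$, $|c|\le m$ and $\deg c\le D$.
\end{itemize}
\item \textbf{Main loop:} At each time and for each $a\in\mathcal J$,
\begin{itemize}
\item Let $w$ be the last $|a|$ samples, with outputs $y$;
\item If $w$ lies in the current segment, update that segment's average of $|U|^{|a|}\psi_a(y)1\{a\sim w\}$.
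\end{itemize}
\item \textbf{Termination:}
\begin{itemize}
\item Let $\hat M(a)$ be the median of the segment averages;
\item Define $\hat\Gamma$ and $\hat\Gamma_v$ by (\ref{eq:hankel}), using $\hat M$ and keeping only the terms with $\deg c\le D$;
\item Compute $\hat\Gamma^\dagger=(\hat\Gamma^T\hat\Gamma+\lambda^2I)^{-1}\hat\Gamma^T$.
\end{itemize}
\item \textbf{Query:} Given $w$ with $\cE(w)\le\Lambda L$, cut it into blocks $v_1,\ldots,v_j$ of length at most $m$, with $j\le r$. Return
\begin{align*}
\hat\xi_w=(\hat\Gamma_{v_j}\hat\Gamma^\dagger)\cdots(\hat\Gamma_{v_1}\hat\Gamma^\dagger)\,(\hat M(a))_{a\in\cI}
\end{align*}
and its $\emptyset$-coordinate $\hat\ell(w)$.
\end{itemize}
\end{algorithm}

\begin{thm}\label{thm:2}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, with independent uniform inputs and any initial law. For $\Lambda\ge1$ and $0<\eta<1/2$, there are $\theta,r,T_0$, depending only on $\Lambda,\eta,\chi,H,q,|U|$, such that Algorithm~\ref{alg:1} satisfies the following for $T\ge T_0$.
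\begin{itemize}
\item (Cost:) It stores at most $T^\eta$ numbers. It uses at most $T^\eta$ arithmetic operations per sample, at termination and per query.
\item (Accuracy:) With probability at least $1-1/T$,
\begin{align}
|\hat\xi_w-\xi_w|\le T^{-1/2+\eta}\,\ell(w)\quad\text{for all $w$ with }\cE(w)\le\Lambda\log T. \label{eq:id}
\end{align}
\end{itemize}
\end{thm}

In particular, the likelihood of every such record is learnt with small {\em relative} error. For large $\Lambda$, most of these records never occur in the data.

\begin{IEEEproof}
{\em Step 1: Moments.} Fix $a\in\mathcal J$, and let $X_k$ be the terms being averaged. Suppose first that a segment starts from the law $\mu$. Then $\E X_k=M(a)$, and (\ref{eq:head}) with $s=1/8$ gives
\begin{align*}
\E X_k^2\le C^{|a|+\deg a}\le KC^{m+D}.
\end{align*}
Let $\bar P$ be the transition operator of the state, and put $\vartheta=1-1/(2\chi)$. By (\ref{eq:overlap}), the map $\phi\mapsto\bar P^i\phi-\ip{1}{\phi}$ has norm at most $2\vartheta^i$ on $L^\infty(\mu)$. Its norm on $L^1(\mu)$ is at most $2$, so its norm on $L^2(\mu)$ is at most $2\vartheta^{i/2}$ by interpolation. Hence
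\begin{align*}
|\mathrm{Cov}(X_k,X_{k+|a|+i})|\le2\vartheta^{i/2}\,\E X_k^2,\qquad i\ge0,
\end{align*}
and the segment average has variance at most $KC^{m+D}/T$. By Chebyshev's inequality, its error exceeds $KC^{m+D}T^{-1/2}$ with probability at most $1/(16\chi)$.

In the actual experiment, given the earlier segments, each segment starts from a law in $\cP$. By the Cauchy--Schwarz inequality, the same error has conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, the median fails with probability at most $e^{-L^2/8}$. Since $|\mathcal J|\le KC^{m+D}$, with probability at least $1-1/T$ we have
\begin{align}
|\hat M(a)-M(a)|\le KC^{m+D}T^{-1/2}\quad\text{for all }a\in\mathcal J. \label{eq:mom}
\end{align}
We work on this event from now on.

{\em Step 2: Hankel matrices.} Let $|v|\le m$ and $\cE(v)\le\Lambda L$. Then $\ell(v)\ge e^{-\rho(v)}$ and $\rho(v)\le Cm+H\sqrt{m\Lambda L}$. Put $s=\eta/(10\Lambda)$. If $D>mH^2/s$, Lemma~\ref{lem:2} and (\ref{eq:mom}) give
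\begin{align*}
\frac{\|\hat\Gamma_v-\Gamma_v\|}{\ell(v)}\le KT^{s\Lambda+C\Lambda/\sqrt r}
\left[\Big(\frac Cs\Big)^DT^{-1/2}+\Big(\frac{emH^2}{sD}\Big)^{D/2}\right].
\end{align*}
Choose $\theta$ with $\theta\log(C/s)\le\eta/10$. Then choose $r$ so large that
\begin{align*}
\frac{C\Lambda}{\sqrt r}\le\frac\eta{10},\qquad\frac\theta2\log\frac{s\theta r}{2e\Lambda H^2}\ge1 .
\end{align*}
For large $T$, the condition on $D$ holds and the last term in the bracket is at most $1/T$. Therefore
\begin{align}
\|\hat\Gamma_v-\Gamma_v\|\le\lambda\ell(v),\qquad\|\hat\Gamma-\Gamma\|\le\lambda, \label{eq:herr}
\end{align}
where the second bound is the case of empty $v$. Taking $C$ large enough in these choices also gives $|\mathcal J|\le KT^{\eta/5}$. Each stage of the algorithm needs at most $K|\mathcal J|$ operations and stored numbers, which proves the cost bound.

{\em Step 3: One block.} The singular value decomposition of $\hat\Gamma$ shows that $\hat\Gamma\hat\Gamma^\dagger$, $\hat\Gamma^\dagger\hat\Gamma$ and $I-\hat\Gamma\hat\Gamma^\dagger$ have norm at most one, and that
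\begin{align}
\|\hat\Gamma^\dagger\|\le1/\lambda,\qquad\|(I-\hat\Gamma\hat\Gamma^\dagger)\hat\Gamma\|\le\lambda. \label{eq:ridge}
\end{align}
Let $\cE(wv)\le\Lambda L$ and $|v|\le m$. Put $\Delta_v=\hat\Gamma_v-F_v\hat\Gamma$. Since $\Gamma_v=F_v\Gamma+S_vR$, (\ref{eq:herr}) gives $\|\Delta_v\|\le K\lambda\ell(v)$. Hence
\begin{align}
\|\hat\Gamma_v\hat\Gamma^\dagger\|=\|F_v\hat\Gamma\hat\Gamma^\dagger+\Delta_v\hat\Gamma^\dagger\|\le K\ell(v). \label{eq:gain}
\end{align}
The second identity in (\ref{eq:real}) gives $|\xi_w-\hat\Gamma d_w|\le K\lambda\ell(w)$. By (\ref{eq:ridge}),
\begin{align*}
|\hat\Gamma^\dagger\xi_w|\le K\ell(w),\qquad|(I-\hat\Gamma\hat\Gamma^\dagger)\xi_w|\le K\lambda\ell(w).
\end{align*}
Also, $\xi_{wv}=F_v\xi_w+S_vA_w^*1$ and $\|A_w^*1\|\le\sqrt\chi\,\ell(w)$. It follows that
\begin{align}
|\hat\Gamma_v\hat\Gamma^\dagger\xi_w-\xi_{wv}|
=|\Delta_v\hat\Gamma^\dagger\xi_w-F_v(I-\hat\Gamma\hat\Gamma^\dagger)\xi_w-S_vA_w^*1|
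\le K\lambda\ell(w)\ell(v). \label{eq:defect}
\end{align}

{\em Step 4: All blocks.} Since $\omega(v)\le C(1+\sqrt{\Lambda L})$, (\ref{eq:mult}) gives $\ell(w)\ell(v)\le K\ell(wv)$. Let $\epsilon_i$ be the error after $i$ blocks of a query, divided by $\ell(v_1\ldots v_i)$. The starting vector is a column of $\hat\Gamma$, so $\epsilon_0\le\lambda$. By (\ref{eq:gain}) and (\ref{eq:defect}), $\epsilon_i\le K(\epsilon_{i-1}+\lambda)$. As $r$ is fixed, the final relative error is at most $(2K)^r\lambda\le T^{-1/2+\eta}$ for large $T$.
\end{IEEEproof}

\section{State Estimation}

\subsection{Forgetting for a Known Model}
The next lemma adapts the usual proof of filter stability \cite{Cappe} to Assumption~\ref{ass:1}.

\begin{lem}\label{lem:4}
There are $C_0>0$ and $c_0\in(0,1]$, depending only on $\chi,H,q$, with the following properties for all $t\ge1$. Under any policy, any given run of at most $t$ consecutive outputs satisfies $|y|^2\le C_0t$ with probability at least $1-e^{-t}$. Along a record of length $t$ with $|y|^2\le C_0t$, Bayes filters started from any two laws end within $L^1$-distance $2e^{-c_0t}$.
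\end{lem}

\begin{IEEEproof}
The first claim is trivial in case (F). In case (G), it follows from $|y_k|^2\le2H^2+2|\mathbf v_k|^2$ and a Chernoff bound.

Given the record, the states form a Markov chain whose transitions do not depend on the initial law. Its $i$-th transition law is proportional to $\beta_{w_i}(x')P(dx'|x,z_i)$, where $w_i=z_{i+1}\ldots z_t$. By (\ref{eq:osc}), this law dominates $e^{-2\omega(w_i)}P(\cdot|x,z_i)$. By (\ref{eq:overlap}), the step therefore contracts total variation by the factor $1-e^{-2\omega(w_i)}/(2\chi)$. Finally, $\sum_i\omega(w_i)\le t\log\chi+2\sum_i\rho(y_i)\le Ct$, so Jensen's inequality gives $\sum_ie^{-2\omega(w_i)}\ge te^{-2C}$.
\end{IEEEproof}

\subsection{Model-free State Estimation}
Set $t=\lceil L/c_0\rceil$ and $\Lambda=2(1+C_0)/c_0$. Consider any run after training, with time counted from its start. It may be the continuation of the training run. At time $k$, let $w$ be the last $\min(k,t)$ samples before $z_k$, and put
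\begin{align}
\hat x_k=\hat\xi_w/\hat\ell(w) \label{eq:est}
\end{align}
if the outputs of $w$ satisfy $|y|^2\le C_0t$ and $\hat\ell(w)>0$. Otherwise put $\hat x_k=0$.

\begin{thm}\label{thm:3}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $0<\eta<1$. Train Algorithm~\ref{alg:1} as in Theorem~\ref{thm:2}, with $\eta/4$ in place of $\eta$. For $T\ge T_0(\eta,\chi,H,q,|U|)$, the following holds with probability at least $1-1/T$ over the training data. For every policy and every initial law,
\begin{align}
\E|\hat x_k-x_k^\star|^2\le T^{-1+\eta}\quad\text{for all }k\ge t, \label{eq:main}
\end{align}
where the expectation is conditional on the training data. If $x_0\sim\mu$, this holds for all $k\ge0$. In case (G), the coordinates $\hat y_k$ of $\hat x_k$ that estimate $y_k^\star$ satisfy, for the same $k$,
\begin{align*}
\E|y_k-\hat y_k|^2\le\E|y_k-y_k^\star|^2+T^{-1+\eta}.
\end{align*}
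\end{thm}

\begin{IEEEproof}
We work on the event (\ref{eq:id}). Suppose that $|y|^2\le C_0t$, so that $\cE(w)\le\Lambda L$. Then $|\hat\ell(w)/\ell(w)-1|\le T^{-1/2+\eta/4}$. Since $|O\pi_w|\le K$, we get
\begin{align*}
|\hat x_k-O\pi_w|\le KT^{-1/2+\eta/4}.
\end{align*}
The Bayes recursion does not depend on the policy. For $k\ge t$, Lemma~\ref{lem:4} thus gives $|O\pi_w-x_k^\star|\le K/T$. For $k<t$ and $x_0\sim\mu$, we have $\pi_w=\pi_k$.

The event $|y|^2>C_0t$ has probability at most $1/T$, and the error on it is $|x_k^\star|\le K$. The mean-square error is therefore at most $KT^{-1+\eta/2}$, which proves (\ref{eq:main}). The last claim holds because $y_k-y_k^\star$ is orthogonal to functions of the past.
\end{IEEEproof}

Letting $\eta$ decrease slowly enough with $T$ gives error $T^{-1+o(1)}$ at cost $T^{o(1)}$ per sample.

\subsection{Limits of Model-free State Estimation}
The exponent $1$ cannot be improved, even for independent outputs with unknown mean. The next result shows that some loss beyond logarithmic factors is necessary. It also shows that a common component of the transition laws is not enough for Theorem~\ref{thm:3}.

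\begin{thm}\label{thm:4}
Consider systems without input, with outputs $\pm1$ satisfying (F) for $H=\log2$. Let $T$ be large, let $\hat y$ be any function of $y_0,\ldots,y_{T-1}$, and let $y_T^\star=\E[y_T|y_{<T}]$.
\begin{enumerate}
\item Some such system satisfies Assumption~\ref{ass:1} with $\chi=5$ and has
\begin{align*}
\E(\hat y-y_T^\star)^2\ge T^{-1}\exp\big(\tfrac13\sqrt{\log T}\big).
\end{align*}
\item For each $0<\varrho\le1/2$, some such system satisfies Doeblin's condition, with all transition laws dominating $\varrho$ times one fixed law, and has
\begin{align*}
\E(\hat y-y_T^\star)^2\ge T^{-14\varrho}/16 .
\end{align*}
\end{enumerate}
\end{thm}

The proof is in Appendix C.

\section{Model-free Control}

Theorem~\ref{thm:3} holds for all policies at once, although the training inputs are purely random. This makes the learnt model suitable for control. Let $x_0\sim\mu$ and $0<\gamma<1$. For a known stage cost $c(y,u)\in[0,1]$, the value of a policy $\mathsf p$ is
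\begin{align*}
V(\mathsf p)=\E\Big[\sum_{k\ge0}\gamma^kc(y_k,u_k)\Big].
\end{align*}

Fix any $u\in U$. Form the function $\sum_\alpha\hat x_k(\alpha,u)\psi_\alpha$ from the coordinates of (\ref{eq:est}) with indices of length one. Let $\hat p_k$ be its positive part, normalised to a density with respect to $\nu$, and set $\hat p_k=1$ if the positive part vanishes. The {\em learnt model} draws $y_k$ from $\hat p_k$. Its state, the last $t$ samples, is known to the controller without error. Let $\hat V(\mathsf p)$ be the value of $\mathsf p$ in this model.

\begin{thm}\label{thm:5}
Under the conditions of Theorem~\ref{thm:3}, for large $T$ and with probability at least $1-1/T$,
\begin{align}
\sup_{\mathsf p}|\hat V(\mathsf p)-V(\mathsf p)|\le\frac{T^{-1/2+\eta}}{(1-\gamma)^2}. \label{eq:control}
\end{align}
Hence any $\delta$-optimal policy for the learnt model is optimal for the true system, among all policies, to within $\delta+2T^{-1/2+\eta}(1-\gamma)^{-2}$.
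\end{thm}

\begin{IEEEproof}
The true predictive density $p_k(y)=\ip{\pi_k}{g_y}$ has coefficients $x_k^\star(\alpha,u)$ up to degree $D_0$. The rest of its expansion vanishes in case (F). In case (G), its norm in $L^2(\nu)$ is at most
\begin{align*}
\Big(\sum_{j>D_0}H^{2j}/j!\Big)^{1/2}\le1/T.
\end{align*}
Taking the positive part and normalising at most doubles an $L^1$-error. By (\ref{eq:main}), the expected total variation distance between $\hat p_k$ and $p_k$, under the true system and any policy, is therefore at most $T^{-(1-\eta)/2}+T^{-1}\le T^{-1/2+\eta}$.

Couple the system and the model step by step until their outputs first differ. They differ by time $k$ with probability at most $(k+1)T^{-1/2+\eta}$. Multiplying by $\gamma^k$ and summing gives (\ref{eq:control}). The last claim follows by applying (\ref{eq:control}) twice.
\end{IEEEproof}

For fixed $\gamma,\chi,H,q,|U|$, an $\epsilon$-optimal controller can thus be found from $\epsilon^{-2-o(1)}$ samples. This statement concerns data only. The cost of optimising over policies is not included in the bound of Theorem~\ref{thm:2}.

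\section{Conclusion}

The approach of \cite{Fu}, which estimates a state in observable coordinates from short correlations, extends to nonlinear systems satisfying Assumptions~\ref{ass:1} and~\ref{ass:2}. The resulting learning rate is almost parametric, and its exponent does not depend on the state dimension, the smoothness or the speed of forgetting. The reason is that the process noise makes the transition operator Hilbert--Schmidt. Any effect that stays hidden for $n$ steps is then attenuated faster than exponentially in $n$.

It remains open to treat stable unbounded dynamics, and to find the exact size of the factor $T^{o(1)}$, which for binary outputs can be as large as $\exp(\frac13\sqrt{\log T})$.

\section*{Appendix A: Proof of Lemma~\ref{lem:1}}

\begin{IEEEproof}
We prove (\ref{eq:osc}) together with
\begin{align}
\ip{\pi}{\beta_w}\le e^{\omega(w)}\ip{\pi'}{\beta_w}\quad\text{for all }\pi,\pi'\in\cP \label{eq:comp}
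\end{align}
by induction on $|w|$. Both are clear for the empty record. Let $w=z_1w'$. Then $\beta_w(x)=g_{y_1}(x)\int\beta_{w'}\,dP(\cdot|x,z_1)$. By (\ref{eq:comp}) for $w'$,
\begin{align*}
\frac{\sup\beta_w}{\inf\beta_w}\le e^{2\rho(y_1)+\omega(w')}=\chi^{-1}e^{2\omega(w)},
\end{align*}
which is (\ref{eq:osc}). The Cauchy--Schwarz inequality gives
\begin{align*}
\ip{\pi}{\beta_w}^2\le\chi\ip{\pi'}{\beta_w^2}\le\chi\,\frac{\sup\beta_w}{\inf\beta_w}\,\ip{\pi'}{\beta_w}^2,
\end{align*}
which is (\ref{eq:comp}).

Since $\ell(wv)=\ell(w)\ip{\pi_w}{\beta_v}$ and $1,\pi_w\in\cP$, (\ref{eq:comp}) implies (\ref{eq:mult}). For non-empty $w$, the kernel $A_w(x,\cdot)$ is $\beta_w(x)$ times a density in $\cP$. Thus $\|A_w\|_{\HS}\le\sqrt\chi\sup\beta_w\le e^{2\omega(w)}\ell(w)$. Finally, $\ell(w)=\ip{1}{A_w1}\le\|A_w\|_{\HS}$.
\end{IEEEproof}

\section*{Appendix B: Proof of Lemma~\ref{lem:2}}

\begin{IEEEproof}
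We may assume $n\ge1$. In case (F), the expansion is finite, $\sum_{a\sim w}\psi_a(y)^2=q^n$, and the sum in (\ref{eq:tail}) is empty.

In case (G), let $\mathbf h=(h(x_1),\ldots,h(x_n))$, so that $|\mathbf h|^2\le nH^2$. Then
\begin{align*}
\ip{\pi}{A_w\phi}=\int e^{y^T\mathbf h-|\mathbf h|^2/2}\,d\sigma,
\end{align*}
where $\sigma$ is a signed measure on state paths which does not depend on $y$ and has total variation at most $\sqrt\chi$. The Hermite generating function gives
\begin{align*}
e^{y^T\mathbf h-|\mathbf h|^2/2}=\sum_{\alpha\in\mathbb N^{qn}}\frac{\mathbf h^\alpha}{\sqrt{\alpha!}}\psi_\alpha(y).
\end{align*}
Mehler's formula, evaluated at $y$ and $\bar y$, gives
\begin{align}
\sum_\alpha s^{|\alpha|}|\psi_\alpha(y)|^2=(1-s^2)^{-qn/2}\exp\Big(\frac{s|y|^2-s^2\,\mathrm{Re}(y^Ty)}{1-s^2}\Big)\le2^{qn}e^{2s|y|^2}. \label{eq:mehler}
\end{align}
There are at most $2^{qn+D}$ terms with $|\alpha|\le D$, and $2/s\le s^{-2}$. Hence the Cauchy--Schwarz inequality gives (\ref{eq:head}). For $D>nH^2/s$,
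\begin{align*}
\sum_{|\alpha|>D}s^{-|\alpha|}\frac{\mathbf h^{2\alpha}}{\alpha!}=\sum_{j>D}\frac{(|\mathbf h|^2/s)^j}{j!}\le\Big(\frac{enH^2}{sD}\Big)^D .
\end{align*}
Combining this with (\ref{eq:mehler}) by the Cauchy--Schwarz inequality, and integrating against $|\sigma|$, gives (\ref{eq:tail}). It also justifies integrating the expansion term by term.
\end{IEEEproof}

\section*{Appendix C: Proof of Theorem~\ref{thm:4}}

\begin{IEEEproof}
Both constructions use signs $\sigma_v=\pm1$ indexed by the strings $v\in\{\pm1\}^n$. We bound the average error over uniformly random signs, which suffices. Write $c_k=(y_{k-n},\ldots,y_{k-1})$ for $k\ge n$.

{\em Part 1.} Put $n=\lfloor\sqrt L/2\rfloor$, $\varepsilon^2=2^n/(100T)$ and $b=\varepsilon^{1/(n+1)}$. For large $T$, we have $b\le2^{-n-2}$ and $8n\varepsilon\le1$. Take $2^{n+1}$ states and the uniform initial law. Assign distinct $\pm1$-valued Walsh functions $\phi_v$ to the strings $v$ of length at most $n$, with $\phi_\emptyset=1$. Define
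\begin{align*}
\Pr(y,x'|x)=2^{-n-2}\Big[1+b\sum_{|v|<n}\phi_v(x)\phi_{vy}(x')+by\sum_{|v|=n}\sigma_v\phi_v(x)\Big].
\end{align*}
This is a probability kernel, since each of the last two terms is bounded by $1/4$ and sums to zero over $(y,x')$. We have $g_y\in[3/4,5/4]$. The transition densities with respect to the uniform law lie in $[2/5,2]$, so Assumption~\ref{ass:1} holds with $\chi=5$.

Let $\zeta_k(v)$ be the integral of $\phi_v$ against the unnormalised filter. Orthogonality gives
\begin{align*}
\zeta_{k+1}(vy)=b\,\zeta_k(v)1\{y=y_k\},\qquad
\zeta_{k+1}(\emptyset)=(1+y_ky_k^\star)\zeta_k(\emptyset),\qquad
y_k^\star=b\sum_{|v|=n}\sigma_v\frac{\zeta_k(v)}{\zeta_k(\emptyset)}.
\end{align*}
Thus $y_k^\star=0$ for $k<n$, and
\begin{align*}
y_k^\star=\varepsilon\,\sigma_{c_k}\prod_{j=k-n}^{k-1}(1+y_jy_j^\star)^{-1},\qquad k\ge n.
\end{align*}
By induction, $|y_k^\star|\le2\varepsilon$ and $|y_k^\star-\varepsilon\sigma_{c_k}|\le4n\varepsilon^2\le\varepsilon/2$ for $k\ge n$. Given the outputs before time $k-n$, each value of $c_k$ therefore has probability between $2^{-n-1}$ and $2^{1-n}$.

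We now apply Assouad's argument \cite{Tsybakov}. The relative entropy between $\pm1$ variables with means $m,m'\in[-1/2,1/2]$ is at most $2(m-m')^2$. By the chain rule, the laws of $y_{<T}$ before and after flipping one sign have relative entropy at most
\begin{align*}
T(32\cdot2^{-n}\varepsilon^2+256n^2\varepsilon^4)\le1/2
\end{align*}
for large $T$. By Pinsker's inequality, their total variation distance is at most $1/2$. For each $v$, the sign of $\hat y(y_{<T-n},v)$ thus differs from $\sigma_v$ with average probability at least $1/4$. If this happens and $c_T=v$, the error is at least $\varepsilon/2$. Summing over $v$, the average squared error is at least
\begin{align*}
2^n\cdot2^{-n-1}\cdot\frac14\cdot\frac{\varepsilon^2}4=\frac{2^n}{3200\,T}.
\end{align*}
This proves Part 1 because $(\log2)/2>1/3$.

{\em Part 2.} Put $n=\lceil\log(2T)/\log(4/3)\rceil$, so that $n\le3.5L$ for large $T$. The state is a list of at most $n$ recent outputs, initially empty. After each output, the list is emptied with probability $\varrho$, independently of everything else. Otherwise the output is appended, and the oldest entry is dropped if necessary. The mean of the output is $\sigma_v/2$ if the list is a string $v$ of length $n$, and zero if the list is shorter. Both (F) and Doeblin's condition hold.

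Let $\mathcal F$ be the event that the list is full at time $T$, so that $\Pr(\mathcal F)=(1-\varrho)^n$. Then $y_T^\star=\sigma_{c_T}Q/2$, where $Q=\Pr(\mathcal F|y_{<T})$ is computed for the given signs. Let $\mathcal N$ be the event that $c_T\ne c_k$ for all $n\le k<T$. Given the emptying times and the past outputs, each output value has probability at most $3/4$. Hence $\Pr(\mathcal N|\mathcal F)\ge1-T(3/4)^n\ge1/2$.

On $\mathcal N$, neither the probability of $y_{<T}$ nor $Q$ depends on $\sigma_{c_T}$. Averaging over this sign, and then using Jensen's inequality, shows that the average squared error is at least
\begin{align*}
\frac14\E[Q^21_{\mathcal N}]\ge\frac14\Pr(\mathcal F\cap\mathcal N)^2\ge\frac{(1-\varrho)^{2n}}{16}\ge\frac{T^{-14\varrho}}{16}.
\end{align*}
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Fu} M. Fu, ``Reinforcement learning approach to estimation in linear systems,'' arXiv preprint, May 2022.
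\bibitem{Tsiamis} A. Tsiamis and G. J. Pappas, ``Online learning of the Kalman filter with logarithmic regret,'' {\em IEEE Trans. Automatic Control}, 68(5), 2023.
\bibitem{Bishop} A. N. Bishop and E. V. Bonilla, ``Recurrent neural networks and universal approximation of Bayesian filters,'' {\em AISTATS}, 2023.
\bibitem{AIS} J. Subramanian, A. Sinha, R. Seraj and A. Mahajan, ``Approximate information state for approximate planning and reinforcement learning in partially observed systems,'' {\em J. Machine Learning Research}, 23, 2022.
\bibitem{KY} A. D. Kara and S. Y\"uksel, ``Near optimality of finite memory feedback policies in partially observed Markov decision processes,'' {\em J. Machine Learning Research}, 23, 2022.
\bibitem{KY2} A. D. Kara and S. Y\"uksel, ``Convergence of finite memory Q learning for POMDPs and near optimality of learned policies under filter stability,'' {\em Mathematics of Operations Research}, 48(4), 2023.
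\bibitem{Sharan} V. Sharan, S. Kakade, P. Liang and G. Valiant, ``Prediction with a short memory,'' {\em STOC}, 2018.
\bibitem{HW} Y. Hu and S. Wager, ``Off-policy evaluation in partially observed Markov decision processes under sequential ignorability,'' {\em Annals of Statistics}, 51(4), 2023.
\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang, ``A spectral algorithm for learning hidden Markov models,'' {\em J. Computer and System Sciences}, 78(5), 2012.
\bibitem{Kulesza} A. Kulesza, N. R. Rao and S. Singh, ``Low-rank spectral learning,'' {\em AISTATS}, 2014.
\bibitem{Liu} Q. Liu, A. Chung, C. Szepesv\'ari and C. Jin, ``When is partially observable reinforcement learning not scary?'' {\em COLT}, 2022.
\bibitem{GMR} N. Golowich, A. Moitra and D. Rohatgi, ``Learning in observable POMDPs, without computationally intractable oracles,'' {\em NeurIPS}, 2022.
\bibitem{HJW} Y. Han, T. Jiang and Y. Wu, ``Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes,'' {\em COLT}, 2024.
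\bibitem{Cappe} O. Capp\'e, E. Moulines and T. Ryd\'en, Inference in Hidden Markov Models, Springer, 2005.
\bibitem{Jaeger} H. Jaeger, ``Observable operator models for discrete stochastic time series,'' {\em Neural Computation}, 12:1371--1398, 2000.
\bibitem{PSR} M. L. Littman, R. S. Sutton and S. Singh, ``Predictive representations of state,'' {\em NIPS}, 2001.
\bibitem{Moret} I. Moret, ``A note on the superlinear convergence of GMRES,'' {\em SIAM J. Numerical Analysis}, 34(2), 1997.
\bibitem{BN} V. D. Blondel and Y. Nesterov, ``Computationally efficient approximations of the joint spectral radius,'' {\em SIAM J. Matrix Analysis and Applications}, 27(1), 2005.
\bibitem{CMR} C. Cortes, M. Mohri and A. Rastogi, ``$L_p$ distance and equivalence of probabilistic automata,'' {\em Int. J. Foundations of Computer Science}, 18(4), 2007.
\bibitem{Hefny} A. Hefny, C. Downey and G. J. Gordon, ``Supervised learning for dynamical system learning,'' {\em NIPS}, 2015.
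\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{Tsybakov} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
\end{thebibliography}
\end{document}
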